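\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}
\title{Symbolic transfer entropy of non-stationary real-valued processes: an error bound and a recurrence criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Symbolic transfer entropy} measures information flow from the orderings of values. Its rate is known to equal the \textit{transfer entropy} rate for stationary finite-alphabet hidden Markov processes with an irreducible hidden chain, but it is applied to real-valued and often non-stationary data. We compare the two quantities without stationarity. Consider a bivariate real-valued process of length $N$ whose Fisher information and expected sum of absolute increments are $O(N)$, and whose expected range is of order $rN$ with $1/N\leq r\leq 1$. We show that the absolute difference between the two quantities, averaged over pattern lengths below $N$, is $O(r^{2/3}\log^2(e/r))$, and that the exponent $2/3$ is optimal. We then consider processes whose increments are stationary, with a finite logarithmic moment and a finite differential entropy rate. If both components are recurrent, the symbolic transfer entropy of the levels converges in Ces\`aro mean to the transfer entropy rate of the increments. It converges in the ordinary sense if the target also has finite interpolation entropy. This covers driftless Gaussian autoregressions integrated of order one, cointegrated or not. Recurrence cannot be dropped: every non-recurrent source in this class with ergodic increments can transmit almost one bit per step that the orderings almost entirely miss, and a drift in the target can create a spurious flow.
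\end{abstract}

\section{\label{sec1}Introduction}
The \textit{transfer entropy} of Schreiber \cite{Schreiber2000} measures how much the past of one process improves the prediction of another. For Gaussian processes it is one half of the Granger causality \cite{Barnett2009}. For general real-valued processes it is usually approached through a discretization, and the effect of the discretization is delicate \cite{Kaiser2002}.

Bandt and Pompe \cite{Bandt2002} proposed to discretize a time series by recording only the orderings of its values. Applied to information flow, this idea gave the \textit{symbolic transfer entropy} of Staniek and Lehnertz \cite{Staniek2008} and the \textit{transfer entropy on rank vectors} of Kugiumtzis \cite{Kugiumtzis2012}. A main argument for these measures is that they tolerate non-stationarity. This has been supported by simulations with drifting series and by applications to financial data \cite{Kugiumtzis2013,Papana2016}. It is also plausible, because the orderings of a process are stationary as soon as its increments are \cite{Bandt2007}.

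Whether the symbolic quantities actually measure the transfer entropy was first studied by Haruna and Nakajima \cite{Haruna2013a}, who proved the equality of the rates for finite-alphabet stationary ergodic Markov processes. They extended it to hidden Markov processes with an irreducible hidden chain \cite{Haruna2013b}, and gave modified permutation characterizations for general ergodic processes \cite{Haruna2013c}. These are the closest earlier results that we know. All of them assume a finite alphabet and stationarity, so they do not reach the applications just mentioned.

In this paper, we treat real-valued processes and remove stationarity. Under a smoothness condition and a moment condition, what is needed is that each component visits only $o(N)$ unit intervals in $N$ steps. The symbolic transfer entropy then follows the time-dependent transfer entropy, on average over the pattern length. A bound on the Fisher information and on the mean increments gives an explicit error with an optimal exponent. For stationary increments with a finite logarithmic moment and a finite entropy rate, recurrence gives the equality of the rates in Ces\`aro mean. For ergodic increments, recurrence is also necessary if the equality is to hold with every recurrent partner process.

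Our starting point is the duality between values and orderings of \cite{Haruna2011,Haruna2013a}, by which a long word over a finite alphabet can usually be recovered from its permutation. Real values cannot be recovered in this way. We cut the line into short cells and use a sequential form of the duality: given the cells of the earlier values, the rank of a new value usually determines its cell. What remains is the rank inside the cell, which we show to be nearly uniform. Its entropy diverges, but it cancels in the transfer entropy.

Section \ref{sec2} fixes the definitions. Section \ref{sec3} proves the comparison for non-stationary processes. Section \ref{sec4} derives the equality of the rates for recurrent processes with stationary increments, and Section \ref{sec5} shows how it fails without recurrence. Section \ref{sec6} discusses the scope of the results.

\section{\label{sec2}Definitions and Preliminaries}
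Let $\bX\equiv\{X_1,X_2,\cdots\}$ and $\bY\equiv\{Y_1,Y_2,\cdots\}$ be jointly distributed real-valued processes. We put $Z_i\equiv(X_i,Y_i)$ and $Z_0\equiv 0$, and denote the increments by $\xi_i\equiv X_i-X_{i-1}$ and $\eta_i\equiv Y_i-Y_{i-1}$. We write $X_1^L$ for $(X_1,\cdots,X_L)$. Logarithms are natural. The letters $H$, $h$, $I$ and $D$ stand for Shannon entropy, differential entropy, mutual information and relative entropy.

Throughout, we assume that $Z_1^N$ has a density, that $\E\log(1+|Z_i|)<\infty$, and that $h(Z_1^N)>-\infty$. Then every subvector of $Z_1^N$ has finite differential entropy, and ties have probability $0$.

The \textit{rank variables} \cite{Amigo2005} of $\bX$ and $\bY$ are
\[
R_i\equiv\#\{1\leq j\leq i : X_j\leq X_i\},\qquad S_i\equiv\#\{1\leq j\leq i : Y_j\leq Y_i\}.
\]
Knowing $R_1^L$ is the same as knowing the ordering of $X_1^L$. The \textit{transfer entropy} and the \textit{symbolic transfer entropy} of length $L$ from the source $\bY$ to the target $\bX$ are
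\begin{equation}
t_L(\bX|\bY)\equiv I(X_{L+1};Y_1^L|X_1^L),\qquad t_L^*(\bX|\bY)\equiv I(R_{L+1};S_1^L|R_1^L),
\label{eq1}
\end{equation}
abbreviated to $t_L$ and $t_L^*$, with $t_0=t_0^*=0$. As in \cite{Haruna2013a}, $t_L^*$ is the version of \cite{Kugiumtzis2012}. The version of \cite{Staniek2008} is treated in Proposition \ref{pro1}. Both quantities in (\ref{eq1}) are unchanged when a strictly increasing function is applied to either component. Hence our hypotheses need to hold only after some such change of scale, which may be unknown.

Fix $\delta>0$ and $u=(u_1,u_2)\in[0,1)^2$. The \textit{cells} of $X_i$ and $Y_i$ are
\[
Q_i\equiv\lfloor u_1+X_i/\delta\rfloor,\qquad Q_i'\equiv\lfloor u_2+Y_i/\delta\rfloor,\qquad \bQ_i\equiv(Q_i,Q_i').
\]
Let $P$ be the law of $Z_1^N$. Let $\overline{P}$ be the law under which $\bQ_1^N$ has the same distribution and, given $\bQ_1^N$, the $2N$ coordinates are independent and uniform in their cells. We put
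\begin{equation}
\Delta_N(\delta,u)\equiv D(P\|\overline{P})=H(\bQ_1^N)+2N\log\delta-h(Z_1^N).
\label{eq2}
\end{equation}
We call $(\bX,\bY)$ \textit{regular} if
\[
\epsilon(\delta)\equiv\limsup_{N\to\infty}\frac1N\inf_u\Delta_N(\delta,u)\longrightarrow0\qquad(\delta\to0).
\]
We say that $\bX$ has \textit{sublinear range} if $\E\,\#\{\lfloor X_1\rfloor,\cdots,\lfloor X_N\rfloor\}=o(N)$.

If $Z_1^N$ has density $f$, its \textit{Fisher information} is $\mathcal{J}_N\equiv4\int|\nabla\sqrt f|^2$, which is taken to be infinite unless $\sqrt f$ is in the Sobolev space $H^1$. The Gaussian logarithmic Sobolev inequality \cite{Gross1975} states that $\E[g^2\log(g^2/\E g^2)]\leq2\E|\nabla g|^2$ in every dimension. Transporting it by the normal distribution function gives the same inequality for the uniform law on a cube of side $\delta$, with constant $\delta^2/\pi$ instead of $2$. Taking $g=\sqrt f$ and summing over the cubes, we obtain
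\begin{equation}
\Delta_N(\delta,u)\leq\delta^2\mathcal{J}_N/(4\pi).
\label{eq3}
\end{equation}
Thus $\mathcal{J}_N=O(N)$ implies regularity. Here are two classes of examples.
\begin{itemize}
\item If $Z_i$ is an arbitrary signal plus independent Gaussian white noise of variance $v$ in each component, then $\mathcal{J}_N\leq2N/v$ by the convexity of the Fisher information.
\item If $Z_i=b_i(Z_1^{i-1})+W_i$, where the $W_i$ are independent standard Gaussian vectors and all $b_i$ are $\ell$-Lipschitz, then $\nabla\log f$ is a sum of $N$ martingale differences and $\mathcal{J}_N\leq2(1+\ell^2)N$.
\end{itemize}

We use the chain rule, convexity, the data processing inequality and the weak lower semicontinuity of $D$. We also use Pinsker's inequality $\|P-P'\|_1^2\leq2D(P\|P')$ and the standard bounds
\begin{equation}
\E_P\,g\leq D(P\|P')+\log\E_{P'}e^g,\qquad P(E)\leq\frac{D(P\|P')+\log2}{\log(1/P'(E))}
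\label{eq4}
\end{equation}
for a bounded function $g$ and an event $E$; see \cite{Boucheron2013}.

\section{\label{sec3}Main Result}
The following theorem makes no stationarity, ergodicity or Markov assumption.

\begin{theorem}
\label{thm1}
\begin{itemize}
\item[(i)] Suppose that $(\bX,\bY)$ is regular and that the variables $\log(1+|\xi_i|+|\eta_i|)$, $i\geq1$, are uniformly integrable. If $\bX$ has sublinear range, then $\sum_{L<N}(t_L^*-t_L)^+=o(N)$. If both $\bX$ and $\bY$ have sublinear range, then
\[
\lim_{N\to\infty}\frac1N\sum_{L<N}|t_L^*-t_L|=0 .
\]
\item[(ii)] Fix $N$ and put
\[
r\equiv\frac1N\Bigl(1+\E\max_{1\leq i,j\leq N}|X_i-X_j|+\E\max_{1\leq i,j\leq N}|Y_i-Y_j|\Bigr).
\]
If $\mathcal{J}_N\leq cN$, $\sum_{i=1}^N\E(|\xi_i|+|\eta_i|)\leq cN$ and $r\leq1$, then
\begin{equation}
\frac1N\sum_{L<N}|t_L^*-t_L|\leq C\,r^{2/3}\log^2(e/r),
\label{eq5}
\end{equation}
where $C$ depends only on $c$.
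\item[(iii)] There are absolute constants $c,c'>0$ and processes satisfying the hypotheses of (ii), with $r$ arbitrarily small, for which the left hand side of (\ref{eq5}) is at least $c'r^{2/3}$.
\end{itemize}
\end{theorem}

For example, under the hypotheses of (ii), a range of order $\sqrt N$ gives an average error $O(N^{-1/3}\log^2N)$. Adding a small linear drift $\mu$ to such a process gives an asymptotic average error $O(|\mu|^{2/3}\log^2|\mu|)$.

The proof rests on two lemmas. Fix $N$, $\delta$ and $u$, and write $\Delta$ for $\Delta_N(\delta,u)$. Define
\[
n_i\equiv\#\{1\leq j\leq i: Q_j=Q_i\},\qquad J_i\equiv\#\{1\leq j\leq i: Q_j=Q_i,\ X_j\leq X_i\},
\]
and define $n_i'$ and $J_i'$ for $\bY$ in the same way. Since
\begin{equation}
R_i=J_i+\#\{1\leq j<i:Q_j<Q_i\},
\label{eq6}
\end{equation}
the variables $R_i$ and $J_i$ determine each other given $Q_1^i$. The sequential ranks of independent uniform variables are independent and uniform. Hence, under $\overline P$ and given $\bQ_1^N$, all the $J_i$ and $J_i'$ are independent and uniform on $\{1,\cdots,n_i\}$ and $\{1,\cdots,n_i'\}$, respectively.

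We measure the failure of the ranks to determine the cells by
\[
\Theta_X\equiv\sum_{i=1}^NH(Q_i|Q_1^{i-1},R_1^i)
\]
and by the corresponding sum $\Theta_Y$.

\begin{lemma}
\label{lem1}
We have
\[
\sum_{L<N}(t_L^*-t_L)^+\leq2\Delta+2\Theta_X,\qquad\sum_{L<N}(t_L-t_L^*)^+\leq2\Delta+2\Theta_X+\Theta_Y .
\]
\end{lemma}

\textit{Proof. }
Put $\bR_i\equiv(R_i,S_i)$ and $G_i\equiv(\bQ_1^i,\bR_1^i)$, and define
\begin{align*}
\alpha_i&\equiv I(R_i;\bQ_1^{i-1}|\bR_1^{i-1}),&
\chi_i&\equiv\E\log n_i-H(J_i|Q_i,G_{i-1}),\\
\beta_i&\equiv H(Q_i|R_i,G_{i-1}),&
\zeta_i&\equiv H(Q_i|G_{i-1})+\log\delta-h(X_i|Z_1^{i-1}).
\end{align*}
All four are non-negative. For $\zeta_i$, this is because $G_{i-1}$ is a function of $Z_1^{i-1}$ and a law on a cell has differential entropy at most $\log\delta$. Expanding $H(Q_i,R_i|G_{i-1})$ in two ways and using (\ref{eq6}), we get
\begin{equation}
H(R_i|\bR_1^{i-1})=h(X_i|Z_1^{i-1})+\E\log(n_i/\delta)+\alpha_i-\beta_i-\chi_i+\zeta_i .
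\label{eq7}
\end{equation}
We bound the sums of the four error terms over $1\leq i\leq N$.

Conditioning reduces entropy, so $\sum\beta_i\leq\Theta_X$. Next,
\begin{align*}
\alpha_i&\leq I(\bR_i;\bQ_1^{i-1}|\bR_1^{i-1})\\
&=H(\bQ_1^{i-1}|\bR_1^{i-1})-H(\bQ_1^i|\bR_1^i)+H(\bQ_i|\bQ_1^{i-1},\bR_1^i).
\end{align*}
The first two terms telescope to a non-positive number. Hence $\sum\alpha_i\leq\Theta_X+\Theta_Y$.

Expand (\ref{eq2}) by the chain rule in the order $X_1,Y_1,X_2,Y_2,\cdots$. Each of the $2N$ terms is non-negative, for the same reason as $\zeta_i$. The term belonging to $X_i$ is $H(Q_i|\bQ_1^{i-1})+\log\delta-h(X_i|Z_1^{i-1})\geq\zeta_i$. Hence $\sum\zeta_i\leq\Delta$.

Finally, the data processing inequality gives
\[
\Delta\geq\sum_{i=1}^N\E\log(n_in_i')-H(J_1,J_1',\cdots,J_N,J_N'|\bQ_1^N).
\]
The chain rule splits the right hand side into $2N$ non-negative terms. The term belonging to $J_i$ is at least $\chi_i$, because its conditioning variables determine $(Q_i,G_{i-1})$. Hence $\sum\chi_i\leq\Delta$.

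The same argument applied to $\bX$ alone gives
\begin{equation}
H(R_i|R_1^{i-1})=h(X_i|X_1^{i-1})+\E\log(n_i/\delta)+\tilde\alpha_i-\tilde\beta_i-\tilde\chi_i+\tilde\zeta_i
\label{eq8}
\end{equation}
with non-negative error terms. Here $\sum\tilde\alpha_i$ and $\sum\tilde\beta_i$ are at most $\Theta_X$. The sums $\sum\tilde\chi_i$ and $\sum\tilde\zeta_i$ are at most the relative entropy of the $\bX$-marginals of $P$ and $\overline P$, which is at most $\Delta$. When we subtract (\ref{eq7}) from (\ref{eq8}), the term $\E\log(n_i/\delta)$ cancels and
\[
t_{i-1}^*-t_{i-1}=(\tilde\alpha_i+\tilde\zeta_i+\beta_i+\chi_i)-(\alpha_i+\zeta_i+\tilde\beta_i+\tilde\chi_i).
\]
Summing each bracket gives the two inequalities.

\hfill $\Box$\\

Let $E_i$ be the event that $J_i=1$, or that $i\geq2$ and none of $X_2,\cdots,X_{i-1}$ lies between $X_1$ and $X_i$. The second possibility is included for use in Proposition \ref{pro1}. We put
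\[
p\equiv\frac1N\sum_{i=1}^N\Pr(E_i),\qquad\kappa\equiv\frac1N\,\E\,\#\{Q_1,\cdots,Q_N\}.
\]

\begin{lemma}
\label{lem2}
For every $\lambda>0$,
\begin{align}
\lambda p&\leq\Delta/N+3e^\lambda\kappa\log(e/\kappa),\label{eq9}\\
\frac{\Theta_X}{N}&\leq p\log(e/p)+\frac1N\sum_{i=1}^N\E\Bigl[1_{E_i}\bigl(1+2\log(2+|\xi_i|/\delta)\bigr)\Bigr].\label{eq10}
\end{align}
\end{lemma}

\textit{Proof. }
Given $\bQ_1^N$ and $J_1^{i-1}$, the event $E_i$ corresponds to at most three values of $J_i$. Therefore
\[
\E_{\overline P}\Bigl[\exp\Bigl(\lambda\sum_i1_{E_i}\Bigr)\Bigm|\bQ_1^N\Bigr]\leq\prod_i\bigl(1+3e^\lambda/n_i\bigr).
\]
Applying (\ref{eq4}) conditionally on $\bQ_1^N$, we get $\lambda Np\leq\Delta+3e^\lambda\E\sum_i1/n_i$. A cell visited $m$ times contributes at most $1+\log m$ to $\sum_i1/n_i$. If $k$ cells are visited, this sum is thus at most $k\log(eN/k)$. This bound is concave in $k$, and (\ref{eq9}) follows.

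Outside $E_i$, the value $X_i$ lies in the same cell as the largest earlier value below it. The index of that value is determined by $R_1^i$. Hence
\[
H(Q_i|Q_1^{i-1},R_1^i)\leq H(1_{E_i})+\Pr(E_i)\,H(Q_i-Q_{i-1}|E_i),
\]
where the last entropy is that of the conditional law on the event $E_i$. Since $\sum_{k\in\mathbb{Z}}(1+|k|)^{-2}<e$, every integer-valued variable $V$ satisfies $H(V)\leq1+2\E\log(1+|V|)$. Also, $|Q_i-Q_{i-1}|\leq1+|\xi_i|/\delta$, and the binary entropy is at most the concave function $x\log(e/x)$. This proves (\ref{eq10}).

\hfill $\Box$\\

\textit{Proof of Theorem \ref{thm1}.}
(i) Fix $\delta$ with $\epsilon(\delta)<\infty$. For each $N$, choose $u$ so that $\Delta$ is within $1$ of its infimum. A unit interval meets at most $2+1/\delta$ cells, so sublinear range of $\bX$ gives $\kappa\to0$. By (\ref{eq9}), $\limsup p\leq\epsilon(\delta)/\lambda$ for every $\lambda$, and so $p\to0$. Uniform integrability and (\ref{eq10}) give $\Theta_X=o(N)$. In the same way, $\Theta_Y=o(N)$ if $\bY$ has sublinear range. Both claims follow from Lemma \ref{lem1} by letting $N\to\infty$ and then $\delta\to0$.

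(ii) Take $\delta=r^{1/3}$ and any $u$. Then $\Delta/N\leq cr^{2/3}$ by (\ref{eq3}), and $\kappa\leq2r/\delta=2r^{2/3}$. By (\ref{eq9}) with $\lambda=1$,
\[
p\leq\overline p\equiv\min\{1,C_1r^{2/3}\log(e/r)\}
\]
for some $C_1\geq1$ depending only on $c$. Jensen's inequality applied to (\ref{eq10}) gives
\[
\Theta_X/N\leq p\Bigl(\log(e/p)+1+2\log\bigl(2+c/(\delta p)\bigr)\Bigr).
\]
The right hand side increases with $p\in(0,1]$, so we may replace $p$ by $\overline p$. As $\overline p\geq r^{2/3}$, we obtain $\Theta_X/N\leq C_2r^{2/3}\log^2(e/r)$. The same holds for $\Theta_Y$, and Lemma \ref{lem1} gives (\ref{eq5}).

(iii) We use the hypercube of perturbed densities familiar from nonparametric lower bounds \cite{Tsybakov2009}. Let $\varphi$ be a density supported on $[-1,2]$, equal to $1/2$ on $[0,1]$, with $\sqrt\varphi$ Lipschitz on $\mathbb{R}$. For $s\in\{-1,1\}^m$, put
\[
\varphi_s(x)\equiv\varphi(x)+\frac{s_k}{4m}\sin(2\pi mx)\quad\textrm{on }T_k\equiv\Bigl[\frac{k-1}{m},\frac km\Bigr),\quad1\leq k\leq m,
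\]
and $\varphi_s\equiv\varphi$ elsewhere. The Fisher information of $\varphi_s$ is bounded uniformly in $m$ and $s$. Let $n\equiv160m^3$ and $N\equiv2n$, and choose $s$ uniformly at random. Given $s$, let all coordinates be independent, with
\[
X_i\sim\varphi,\ \ Y_i\sim\varphi_s\quad(i\leq n),\qquad X_i-3\sim\varphi_s,\ \ Y_i-3\sim\varphi\quad(n<i\leq N).
\]
By the convexity of the Fisher information, the hypotheses of (ii) hold with an absolute constant $c$ and with $r\leq13/N$. Whatever $s$ is, the orderings within the four groups are independent and uniform. The two groups of each component occupy disjoint intervals. Hence $t_L^*=0$ for all $L<N$. On the other hand, $\sum_{L<N}t_L=I(X_{n+1}^N;Y_1^n)$.

Given $s$, the sum $\sum_{i\leq n}1_{T_k}(Y_i)\sin(2\pi mY_i)$ has mean $s_kn/(8m^2)$ and variance at most $n/(4m)$. Let $a_k$ be its sign, chosen by an independent fair coin if the sum is $0$. Chebyshev's inequality gives $\Pr(a_k\neq s_k)\leq16m^3/n=1/10$. Define $b_k$ in the same way from $X_i-3$, $i>n$. Then $\Pr(a_k\neq b_k)\leq1/5$. Reflecting $T_k$ and changing the sign of $s_k$ preserves the joint law, so $a_1^m$ is uniform. With $H_2$ the binary entropy, we get
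\[
I(X_{n+1}^N;Y_1^n)\geq H(a_1^m)-\sum_kH(a_k|b_k)\geq m\bigl(\log2-H_2(1/5)\bigr).
\]
The average error is thus at least a constant times $m^{-2}$, hence at least $c'r^{2/3}$.

\hfill $\Box$\\

\section{\label{sec4}On the rates for processes with stationary increments}
From now on, $(\xi_i,\eta_i)_{i\in\mathbb{Z}}$ is stationary. We realize it on its sequence space $\Omega$ with shift $\sigma$, and define $Z_i$ for all $i\in\mathbb{Z}$ by $Z_0=0$ and $Z_i-Z_{i-1}=(\xi_i,\eta_i)$. Let $\mathcal{P}_i$ be the $\sigma$-field generated by the increments up to time $i$. We write $\gamma$ for the standard Cauchy density, or for a product of such densities. For a vector $V$ with a finite logarithmic moment, the entropy given a $\sigma$-field $\mathcal{A}$ is
\begin{equation}
h(V|\mathcal{A})\equiv-\E\,D(\mathrm{law}(V|\mathcal{A})\|\gamma)-\E\log\gamma(V).
\label{eq11}
\end{equation}
We consider two conditions.
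\begin{itemize}
\item[(A)] $\E\log(1+|\xi_1|+|\eta_1|)<\infty$ and $\overline h\equiv\lim_Nh(\xi_1^N,\eta_1^N)/N>-\infty$.
\item[(B)] $h(\xi_0|\mathcal{A}_0)>-\infty$, where $\mathcal{A}_0$ is generated by $\xi_0+\xi_1$, the $\xi_i$ with $i\neq0,1$, and all the $\eta_i$.
\end{itemize}
We refer to (B) as \textit{finite interpolation entropy}. It says that one level of $\bX$ has finite entropy when all the other levels are known.

Under (A), we have $h(Z_1^N)=h(\xi_1^N,\eta_1^N)\geq N\overline h$ and $h(\xi_1|\mathcal{P}_0)\geq\overline h-h(\eta_1)>-\infty$. Thus $t_L=I(\xi_{L+1};\eta_1^L|\xi_1^L)$ converges to the finite \textit{transfer entropy rate of the increments},
\[
t(\xi|\eta)\equiv h(\xi_1|\xi_0,\xi_{-1},\cdots)-h(\xi_1|\mathcal{P}_0).
\]

We call $\bX$ \textit{recurrent} if $\inf_{i\geq1}|X_i|=0$ almost surely. If $\xi$ is ergodic and integrable, this is equivalent to $\E\xi_1=0$ \cite{Atkinson1976}.

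\begin{theorem}
\label{thm2}
Assume (A), and suppose that each of $\bX$ and $\bY$ is recurrent.
\begin{itemize}
\item[(i)] We have $\displaystyle\lim_{N\to\infty}\frac1N\sum_{L<N}|t_L^*(\bX|\bY)-t(\xi|\eta)|=0$.
\item[(ii)] If (B) also holds, then $\displaystyle\lim_{L\to\infty}t_L^*(\bX|\bY)=t(\xi|\eta)$.
\end{itemize}
\end{theorem}

The two components need only be recurrent separately. We begin with a semicontinuity property.

\begin{lemma}
\label{lem3}
Let $\mathcal{A}$ be generated by a sequence $A$ of real variables, let $V$ have a finite logarithmic moment, and let $V_\delta\to V$ uniformly as $\delta\to0$. Then $\limsup_{\delta\to0}h(V_\delta|\mathcal{A})\leq h(V|\mathcal{A})$.
\end{lemma}

\textit{Proof. }
The first expectation in (\ref{eq11}) is the relative entropy of the law of $(V,A)$ with respect to $\gamma\times\mathrm{law}(A)$, so it is lower semicontinuous. The second one converges because $\log\gamma$ is Lipschitz.

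\hfill $\Box$\\

\textit{Proof of Theorem \ref{thm2} (i).}
We verify the hypotheses of Theorem \ref{thm1} (i). Uniform integrability follows from stationarity and (A).

Let the offset $u$ be uniform and independent of the process. The fractional parts of $u+Z_i/\delta$ are then uniform and independent of the increments for each $i$. So the sequence $\bQ_i-\bQ_{i-1}$ is stationary. As $\bQ_0=0$, we have $H(\bQ_1^N|u)\leq\lceil N/k\rceil H(\bQ_1^k)$ for every $k$, and
\[
\epsilon(\delta)\leq\frac1k\bigl(H(\bQ_1^k)+2k\log\delta\bigr)-\overline h .
\]
The bracket is the differential entropy of $\delta(\bQ_1^k+V)$, where $V$ is independent and uniform on the unit cube. This vector is within $2\delta$ of $Z_1^k$ in every coordinate. Lemma \ref{lem3} gives $\limsup_{\delta\to0}\epsilon(\delta)\leq h(Z_1^k)/k-\overline h$, which tends to $0$ as $k\to\infty$. Hence the process is regular.

Now take $\delta=1$ and count each visited cell at the time of its last visit. Two points at distance $x$ fall in different cells with probability $\min\{1,x\}$. So the expected number of visited cells is at most
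\[
1+\sum_{k=1}^{N-1}\E\min\{1,|X_1|,\cdots,|X_k|\}=o(N).
\]
Changing the offset changes the number of cells by a factor of at most $2$. Hence $\bX$ has sublinear range, and so does $\bY$.

\hfill $\Box$\\

For (ii), it now suffices to prove that $t_L^*$ converges. We assume the hypotheses of (ii) until the end of its proof, and let the window grow into the past. For $L\geq1$, put $\Lambda_L\equiv\{-L,\cdots,0\}$. Let $\mathcal{F}_L$ be generated by the ordering of $(X_j)_{j\in\Lambda_L}$, and let $\mathcal{G}_L$ be generated by this ordering and that of $(Y_j)_{j\in\Lambda_L}$. Define
\begin{align*}
K_L&\equiv\#\{j\in\Lambda_L:X_j<X_1\}-\#\{j\in\Lambda_L:X_j<X_0\},\\
M_L&\equiv1+\#\{j\in\Lambda_L:X_j\textrm{ lies strictly between }X_{-1}\textrm{ and }X_0\}.
\end{align*}
Then $t_{L+1}^*=H(K_L|\mathcal{F}_L)-H(K_L|\mathcal{G}_L)$. The number $M_L$ is $\mathcal{F}_L$-measurable, and we use it as a unit for $K_L$. Put $V_L\equiv(K_L+\Upsilon)/M_L$, where $\Upsilon$ is independent and uniform on $[0,1)$. Let $\mathcal{H}_L$ be either of the increasing sequences $\mathcal{F}_L$ and $\mathcal{G}_L$. The conditional density of $V_L$ given $\mathcal{H}_L$ is
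\[
p_L(v)\equiv M_L\Pr(K_L=\lfloor M_Lv\rfloor\,|\,\mathcal{H}_L).
\]

Call a sequence of non-negative variables $T_L$ \textit{tame} if
\[
\int_1^\infty\sup_L\Pr(T_L>\lambda)\,\frac{d\lambda}{\lambda}<\infty .
\]
Sums and products of tame sequences are tame. If $T_L$ is tame, then $\log^+T_L$ is uniformly integrable.

\begin{lemma}
\label{lem4}
The sequences $|V_L|$ and $p_L(V_L)$ are tame.
\end{lemma}

\textit{Proof. }
For $i\in\{-1,0,1\}$, let $C_i(b)\equiv\#\{-L\leq j\leq i:|X_j-X_i|<b\}$. Let $d\equiv\min\{1,\min_{j\in\Lambda_L}|X_j-X_1|\}$. We first show that, for $0<a\leq b$,
\begin{equation}
\Pr\{C_i(b)>\lambda C_i(a)\}\leq\frac{8b}{a\lambda},\qquad\Pr\{C_1(1)\,d>\lambda\}\leq\frac{16}{\lambda}.
\label{eq12}
\end{equation}
Each event concerns a window of $w$ consecutive times, for some $w$. Call $j\in\{1,\cdots,w\}$ \textit{bad} if the event occurs for the window ending at $j$. By stationarity, its probability is the expected fraction of bad times. Cut $\mathbb{R}$ into half-open intervals $T$ of length $a$, and let $m(T)$ be the number of $-w<j\leq w$ with $\mathrm{dist}(X_j,T)<b$. Then $\sum_Tm(T)\leq8wb/a$.

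For the first event, suppose that $k\geq1$ bad times have their values in $T$. At the last of them, the count of radius $a$ is at least $k$ and the count of radius $b$ is at most $m(T)$. So $k\leq m(T)/\lambda$. For the second event, take $a=b=1$. The values in $T$ at bad times are more than $\lambda/m(T)$ apart, and there are none unless $m(T)>\lambda$. So there are at most $2m(T)/\lambda$ of them. Summing over $T$ proves (\ref{eq12}).

Let $\rho\equiv2+|\xi_0|+|\xi_1|$, and let $f$ be the conditional density of $X_1=\xi_1$ given $\mathcal{P}_0$. By (A), both $\log\rho$ and $\log^+f(\xi_1)$ are integrable. By (\ref{eq12}),
\[
\Pr\{C_i(\rho)>\lambda C_i(1)\}\leq\Pr(\rho>\sqrt\lambda)+8/\sqrt\lambda,
\]
so $C_i(\rho)/C_i(1)$ is tame. We have $M_L\leq C_1(\rho)$ and $|K_L|\leq2C_{-1}(\rho)$. Together with the second bound in (\ref{eq12}), this shows that $M_Ld$ and $|K_L|/C_{-1}(1)$ are tame.

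Next, we show that $C_{-1}(1)/M_L$ is tame. This ratio exceeds $\lambda$ exactly when $X_0$ belongs to the interval
\[
T\equiv\bigl\{x:1+\#\{-L\leq j<0:X_j\textrm{ is strictly between }X_{-1}\textrm{ and }x\}<C_{-1}(1)/\lambda\bigr\}.
\]
The set $T-X_{-1}$ is $\mathcal{P}_{-1}$-measurable. Put $a\equiv\lambda^{-1/2}$. The points within distance $a$ of $X_{-1}$ or of an endpoint of $T$ form a set of length at most $6a$. By stationarity, $X_0$ falls in this set with probability at most $\Pr\{f(\xi_1)>\lambda^{1/4}\}+6\lambda^{-1/4}$. If $X_0$ falls in the rest of $T$, then $[X_0-a,X_0+a]$ lies in $T$ on one side of $X_{-1}$. In that case $C_0(a)<C_{-1}(1)/\lambda\leq C_0(\rho)/\lambda$. By (\ref{eq12}), this has probability at most $\Pr(\rho>\lambda^{1/4})+8\lambda^{-1/4}$. Hence the ratio is tame, and so is $|V_L|\leq1+|K_L|/M_L$.

The values $X_j$, $j\in\Lambda_L$, divide $\mathbb{R}$ into gaps, and $K_L$ specifies the gap that contains $X_1$. Let $q_L$ be the integral of $f$ over that gap. At most $M_L/\lambda$ gaps have integral greater than $\lambda/M_L$. If $M_Lq_L>\lambda\geq1$ and $M_Ld\leq\lambda^{1/3}$, then $d<1$, and $X_1$ lies in such a gap within $\lambda^{1/3}/M_L$ of an endpoint. These points form a $\mathcal{P}_0$-measurable set of length at most $2\lambda^{-2/3}$. Therefore
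\[
\Pr(M_Lq_L>\lambda)\leq\Pr(M_Ld>\lambda^{1/3})+\Pr\{f(\xi_1)>\lambda^{1/3}\}+2\lambda^{-1/3},
\]
and $M_Lq_L$ is tame. Finally, $p_L(V_L)/(M_Lq_L)$ is the ratio of $\Pr(K_L=k|\mathcal{H}_L)$ to $\Pr(K_L=k|\mathcal{P}_0)$ at $k=K_L$. Since $\mathcal{H}_L\subset\mathcal{P}_0$, its expectation is at most $1$, so it is tame as well.

\hfill $\Box$\\

We need some facts from infinite ergodic theory; see \cite{Aaronson1997}. The map
\[
\tilde\sigma(\omega,x)\equiv(\sigma\omega,x+\xi_1(\omega))
\]
preserves the product of the law on $\Omega$ and Lebesgue measure. It is conservative if and only if $\bX$ is recurrent, and then so is its inverse. In that case, the first return map of $\tilde\sigma^{-1}$ to a set of finite measure preserves the measure. Moreover, Hopf's ratio ergodic theorem states that, for integrable $g\geq0$ and $g'>0$, the ratio
\[
\sum_{j=0}^Lg\circ\tilde\sigma^{-j}\Big/\sum_{j=0}^Lg'\circ\tilde\sigma^{-j}
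\]
converges almost everywhere to a finite invariant function. The limit is positive almost everywhere on $\{g>0\}$, and the denominator tends to infinity.

\begin{lemma}
\label{lem5}
The sequence $p_L$ converges in the norm $\|p\|\equiv\E\int|p(v)|\,dv$.
\end{lemma}

\textit{Proof. }
Let $U$ be independent and uniform on $[0,1)$. Let $Q_j$ and $F_j$ be the integer and fractional parts of $U+X_j/\delta$, and write $Q\equiv(Q_j)_{j\in\mathbb{Z}}$. Put
\[
A\equiv\{j\in\Lambda_L:Q_j=Q_1\},\qquad n\equiv\#A,\qquad J\equiv\#\{j\in A:F_j<F_1\}.
\]
Let $J'$ be uniform on $\{0,\cdots,n\}$ conditionally on all the other variables. Put $K_L'\equiv K_L-J+J'$, and let $p_L'$ be the conditional density of $(K_L'+\Upsilon)/M_L$ given $\mathcal{H}_L$. We shall prove that $p_L'$ converges for each $\delta$, and that
\begin{equation}
\lim_{\delta\to0}\limsup_{L\to\infty}\|p_L-p_L'\|=0 .
\label{eq13}
\end{equation}
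It follows that $p_L$ is a Cauchy sequence.

\textit{Step 1: convergence of $p_L'$.}
Apply Hopf's theorem with $g'=\gamma(x)$ and with $g$ ranging over a countable dense family of non-negative continuous functions of $x$ with compact support. By Fubini's theorem, fix an $x$ for which its conclusions hold almost surely. We obtain random numbers $c_L\to\infty$ such that the counting measure of $(X_j)_{j\in\Lambda_L}$, divided by $c_L$, converges vaguely to a locally finite measure $\nu$. The support of $\nu$ contains every $X_i$.

Adding or deleting finitely many times does not change $\nu$. So the translate of $\nu$ by $-X_{i-1}$, normalized by its integral against a fixed tent function centered at $0$, is $\mathcal{P}_{i-1}$-measurable. Its atoms and the endpoints of the intervals complementary to its support form a countable set. The increment $\xi_i$ has a density given $\mathcal{P}_{i-1}$, so it avoids this set almost surely. Thus no $X_i$ is an atom of $\nu$, and the open interval between $X_{-1}$ and $X_0$ has positive mass. Since $U$ is independent, the endpoints of the cells are almost surely not atoms, and the cell of $X_1$ has positive mass.

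It follows that $(K_L-J)/M_L$ converges almost surely to a finite limit, and $(n+1)/M_L$ to a finite positive limit. Given the process and $U$, the variable $(K_L'+\Upsilon)/M_L$ is uniform on the interval with this left endpoint and this length. Its density $k_L$ therefore converges in norm to some $k$. Since $p_L'=\E[k_L|\mathcal{H}_L]$ and $\mathcal{H}_L$ increases, the martingale convergence theorem shows that $p_L'$ converges in norm.

\textit{Step 2: the position of one value in its cell.}
Let $e_j$ be the relative entropy, with respect to the uniform law, of the conditional law of $F_j$ given $Q$, $\eta$ and $(F_i)_{i\neq j}$. For $j=0$, this conditioning is the same as conditioning on $\mathcal{A}_0$, $F_{-1}$ and $\lfloor F_{-1}+\xi_0/\delta\rfloor$. The last two variables confine $\xi_0$ to an interval of length $\delta$. Let $\tilde\xi$ be a uniform point of this interval. As $F_{-1}$ is independent of the increments,
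\[
\theta\equiv\E e_0=h(\tilde\xi|\mathcal{A}_0,F_{-1})-h(\xi_0|\mathcal{A}_0)\leq h(\tilde\xi|\mathcal{A}_0)-h(\xi_0|\mathcal{A}_0).
\]
By (B) and Lemma \ref{lem3}, $\theta$ is finite and tends to $0$ as $\delta\to0$.

Knowing $Q$ is the same as knowing its increments. Hence $\tilde e_j\equiv\E[e_j|Q]$ is a fixed function of $(\sigma^j\omega,F_j)$. The times $j\leq0$ with $Q_j=Q_1$ are the successive returns of $(\sigma\omega,\delta F_1)$ to $\Omega\times[0,\delta)$ under $\tilde\sigma^{-1}$. So $n\to\infty$ almost surely, and Birkhoff's theorem for the first return map gives
\begin{equation}
\frac1n\sum_{j\in A}\tilde e_j\longrightarrow\overline e\quad\textrm{almost surely},\qquad\E\overline e=\theta .
\label{eq14}
\end{equation}

\textit{Step 3: proof of (\ref{eq13}).}
Let $\mathcal{O}$ be generated by $Q$, $\eta$ and $(F_j)_{j\in\Lambda_L\setminus A}$. Let $\Pi$ be the ordering of $(F_j)_{j\in A}$, and let $w_0,\cdots,w_n$ be the lengths of the successive pieces into which these points cut $[0,1]$. Both $\mathcal{H}_L$ and $K_L-J$ are determined by $(\mathcal{O},\Pi)$. If $F_1$ were conditionally uniform, then $J=k$ would have conditional probability $w_k$. Pinsker's inequality thus gives
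\begin{align*}
\|p_L-p_L'\|&\leq\E\sum_{k=0}^n\Bigl|\Pr(J=k|\mathcal{O},\Pi)-\frac1{n+1}\Bigr|\\
&\leq\sqrt{2\theta}+\E\sum_{k=0}^n\Bigl|\E[w_k|\mathcal{O},\Pi]-\frac1{n+1}\Bigr|=\sqrt{2\theta}+\E\Psi .
\end{align*}
Here $\Psi\equiv\sum_ks_k(w_k-1/(n+1))\leq2$, for suitable signs $s_k=\pm1$ determined by $(\mathcal{O},\Pi)$.

Fix $\mathcal{O}$, and suppose for a moment that $(F_j)_{j\in A}$ is uniform on the cube. Then the $w_k$ are exchangeable and independent of $\Pi$. If $l$ of the signs are positive, then $\Psi=0$ for $l=0$ and $l=n+1$. Otherwise $\Psi/2+l/(n+1)$ is distributed as the $l$-th smallest of $n$ independent uniform variables. Since $(l-1)/n\leq l/(n+1)$, Hoeffding's inequality for the binomial law bounds the probability of $\{\Psi>2x\}$ by $e^{-2nx^2}$.

By the chain rule and convexity, the true law of $(F_j)_{j\in A}$ given $\mathcal{O}$ has relative entropy at most $\sum_{j\in A}\E[e_j|\mathcal{O}]$ with respect to the uniform law. We apply the second bound in (\ref{eq4}) and take the conditional expectation given $Q$, which determines $A$. This gives
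\[
\Pr(\Psi>2x|Q)\leq\min\Bigl\{1,\ \frac{\log2+\sum_{j\in A}\tilde e_j}{2nx^2}\Bigr\}.
\]
By (\ref{eq14}) and bounded convergence, $\limsup_L\E\Psi\leq2x+\theta/x^2$. Letting $\delta\to0$ and then $x\to0$ proves (\ref{eq13}).

\hfill $\Box$\\

\textit{Proof of Theorem \ref{thm2} (ii).}
Put $g_L\equiv p_L/\gamma$. By Lemma \ref{lem5}, $g_L$ converges in $L^1$ for the product of the law on $\Omega$ and $\gamma(v)\,dv$. By Lemma \ref{lem4}, $g_L(V_L)$ is tame. Hence
\[
\E\int1_{\{g_L>a\}}\,g_L\log g_L\ \gamma\,dv=\E\bigl[1_{\{g_L(V_L)>a\}}\log g_L(V_L)\bigr]
\]
tends to $0$ as $a\to\infty$, uniformly in $L$. So $g_L\log g_L$ is uniformly integrable, and its integral
\[
\E\log g_L(V_L)=\E\log M_L-\E\log\gamma(V_L)-H(K_L|\mathcal{H}_L)
\]
has a finite limit. The difference between these integrals for $\mathcal{H}_L=\mathcal{G}_L$ and $\mathcal{H}_L=\mathcal{F}_L$ is $t_{L+1}^*$. Thus $t_L^*$ converges, and (i) identifies the limit.

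\hfill $\Box$\\

For Gaussian increments, the hypotheses can be read from the spectrum.

\begin{corollary}
\label{cor1}
Let $(\xi,\eta)$ be a centered stationary Gaussian process with a spectral density matrix $\Phi$ satisfying
\[
\int_{-\pi}^{\pi}\log\det\Phi(\vartheta)\,d\vartheta>-\infty,\qquad\int_{-\pi}^{\pi}|1-e^{\mathrm{i}\vartheta}|^2\,(\Phi(\vartheta)^{-1})_{11}\,d\vartheta<\infty .
\]
Let $v$ and $v'$ be the error variances for predicting $\xi_1$ from the past of $\xi$ and from the past of $(\xi,\eta)$, respectively. Then $t_L^*(\bX|\bY)\to\frac12\log(v/v')$.
\end{corollary}

\textit{Proof. }
The first condition gives (A) by Szeg\H{o}'s formula. The increments are ergodic and centered, so both components are recurrent. Consider the linear functional on the span of the increments that equals $1$ at $\xi_0$, $-1$ at $\xi_1$, and $0$ at all the others. The second condition and the Cauchy--Schwarz inequality show that it is bounded in $L^2$. It vanishes on the generators of $\mathcal{A}_0$, so $\xi_0$ has positive conditional variance given $\mathcal{A}_0$. This is (B). Finally, $t(\xi|\eta)=\frac12\log(v/v')$, as in \cite{Barnett2009}.

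\hfill $\Box$\\

For example, let the levels follow a driftless Gaussian autoregression integrated of order one, with matrix polynomial $A$ and non-singular noise covariance $\Sigma$. Then
\[
|1-e^{\mathrm{i}\vartheta}|^2\,\Phi(\vartheta)^{-1}=2\pi A(e^{-\mathrm{i}\vartheta})^*\,\Sigma^{-1}A(e^{-\mathrm{i}\vartheta}),
\]
and both conditions hold. So the orderings of the undifferenced series give one half of the Granger causality, whether or not the components are cointegrated.

\section{\label{sec5}On the necessity of recurrence}
A non-recurrent source can hide a flow, and a non-recurrent target can produce a spurious one.

\begin{theorem}
\label{thm3}
\begin{itemize}
\item[(i)] Let $\xi$ be stationary and ergodic, with a finite logarithmic moment and a finite differential entropy rate. Suppose that $\bX$ is not recurrent. For every $\varepsilon>0$, there is a process $\eta$, jointly stationary with $\xi$, such that (A) holds, $\bY$ is recurrent, and
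\[
t(\eta|\xi)\geq\log2-\varepsilon,\qquad\limsup_{N\to\infty}\frac1N\sum_{L<N}t_L^*(\bY|\bX)\leq\varepsilon .
\]
\item[(ii)] Let $(\xi_i,\eta_i)$ be independent and identically distributed Gaussian pairs with mean $(\mu,0)$ and correlation in $(0,1)$. Then $t_L(\bX|\bY)=0$ for all $L$. If $\mu=0$, then $t_L^*(\bX|\bY)\to0$. If $\mu\neq0$, then $\liminf_Lt_L^*(\bX|\bY)>0$.
\end{itemize}
\end{theorem}

\textit{Proof. }
(i) Over an ergodic base, $\tilde\sigma$ is either conservative or totally dissipative \cite{Aaronson1997}. Here it is totally dissipative, so $|X_j|\to\infty$ as $j\to\pm\infty$. As there are no ties, $\inf_{j\neq0}|X_j|>0$ almost surely. The proof of Theorem \ref{thm2} (i) shows that $\bX$ alone is regular; that part of the proof did not use recurrence. We can therefore choose $\delta$ such that
\[
\Pr\Bigl(\inf_{j\neq0}|X_j|<\delta\Bigr)\leq\varepsilon/2,\qquad\Delta\leq\varepsilon N/2
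\]
for all large $N$ and suitable offsets. Here $\Delta$ and $\overline P$ refer to $X_1^N$ alone.

Put $B_i\equiv\lfloor2\xi_i/\delta\rfloor\bmod2$. Call $i\in\{1,\cdots,N\}$ \textit{isolated} if no other value of $X_1^N$ lies in the cell of $X_i$. The expected number of isolated times is at least $(1-\varepsilon/2)N$. The cells $Q_1^N$ and the values at the other times determine $R_1^N$. Under $\overline P$, given these variables, the values at isolated times are independent and uniform on intervals of length $\delta$. Revealing them in order of time shows that the corresponding $B_i$ are independent fair bits. The data processing inequality and the chain rule now give
\begin{equation}
H(B_1^N|R_1^N)\geq(1-\varepsilon/2)N\log2-\Delta\geq N(\log2-\varepsilon)
\label{eq15}
\end{equation}
for all large $N$.

Let the $U_i$ be independent, uniform on $[0,1)$ and independent of $\xi$. Put $\tilde Y_i\equiv B_{i-1}+U_i$ and $\eta_i\equiv\tilde Y_i-\tilde Y_{i-1}$. Then $Y_i=\tilde Y_i-\tilde Y_0$ is recurrent by the Poincar\'e recurrence theorem. Condition (A) holds because $\eta$ is bounded and $h(\eta_1^N|\xi,\tilde Y_0)=0$.

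The differences $U_0-U_{-j}$ are $\mathcal{P}_0$-measurable. By the law of large numbers, so is $U_0$, and hence $h(\eta_1|\mathcal{P}_0)=0$. Also, $h(\eta_1^N)\geq h(\tilde Y_1^N|\tilde Y_0)=H(B_0^{N-1}|B_{-1})$. With (\ref{eq15}), this gives $t(\eta|\xi)\geq\log2-\varepsilon$. On the other hand, (\ref{eq15}) also gives
\[
\sum_{L<N}t_L^*(\bY|\bX)\leq I(S_1^N;R_1^N)\leq I(B_0^N;R_1^N)\leq\log2+\varepsilon N .
\]

(ii) The first claim follows from independence, and the second from Theorem \ref{thm2}. Let $\mu\neq0$, and let $V$ and $V'$ be the indicators of $X_1>X_{-1}$ and of $Y_0>Y_{-1}$. Given $(\xi_j)_{j\leq0}$, they are independent with means $a(\xi_0)$ and $b(\xi_0)$, where $a$ and $b$ are strictly increasing. By Pinsker's inequality,
\[
t_{L+1}^*\geq I(V;V'|\mathcal{F}_L)\geq8\,\E\bigl[\mathrm{Cov}(a(\xi_0),b(\xi_0)|\mathcal{F}_L)^2\bigr].
\]
By martingale convergence, the right hand side tends to the same expression with $\mathcal{F}_\infty\equiv\bigvee_L\mathcal{F}_L$. Since $a$ and $b$ are strictly increasing, the limit vanishes only if $\xi_0$ is $\mathcal{F}_\infty$-measurable. In that case $H(B_0|\mathcal{F}_L)\to0$ for every $\delta$, and
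\[
H(B_1^N|R_1^N)\leq\sum_{i=1}^NH(B_i|R_1^i)=o(N).
\]
As $\bX$ is not recurrent, this contradicts (\ref{eq15}) with $\varepsilon<\log2$.

\hfill $\Box$\\

Theorems \ref{thm2} (i) and \ref{thm3} (i) together give a criterion. Let $\xi$ be stationary and ergodic, with a finite logarithmic moment and a finite differential entropy rate. Then $\bX$ is recurrent \textit{if and only if} the symbolic transfer entropy converges in Ces\`aro mean to the transfer entropy rate, in both directions, for every recurrent $\bY$ such that $(\xi,\eta)$ is stationary and satisfies (A). For integrable $\xi$, the criterion is $\E\xi_1=0$.

Lastly, let $t_L^{**}$ be the original symbolic transfer entropy of \cite{Staniek2008}. It is obtained from (\ref{eq1}) by replacing $R_{L+1}$ with the ordering of $X_2^{L+1}$.

\begin{proposition}
\label{pro1}
Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} hold with $t_L^{**}$ in place of $t_L^*$.
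\end{proposition}

\textit{Proof. }
Let $E$ be the event that none of $X_2,\cdots,X_L$ lies between $X_1$ and $X_{L+1}$. The orderings of $X_1^L$ and $X_2^{L+1}$ determine whether $E$ occurs. They determine $R_{L+1}$ outside $E$ and leave two possibilities on $E$. Hence
\[
0\leq t_L^*-t_L^{**}\leq\Pr(E)\log2 .
\]
Since $E\subset E_{L+1}$, the average of this difference over $L<N$ is at most $p\log2$. This settles Theorems \ref{thm1} and \ref{thm2} (i). In Theorem \ref{thm2} (ii), the corresponding event restricts $K_L$ to two $\mathcal{F}_L$-measurable values. For $K_L'$ it has probability at most $\E[2/(n+1)]\to0$, so (\ref{eq13}) gives $\Pr(E)\to0$. Theorem \ref{thm3} follows from $t_L^{**}\leq t_L^*$ and from the fact that the indicator $V$ in its proof is determined by the shifted ordering when the pattern length is at least $3$.

\hfill $\Box$\\

\section{\label{sec6}Concluding Remarks}
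Under smoothness and moment conditions, the agreement between symbolic transfer entropy and transfer entropy, on average over pattern lengths, needs neither a finite alphabet nor stationarity. It is enough that each series keeps returning to levels that it has already visited. For stationary ergodic integrable increments with a finite entropy rate, the dividing line is the drift. Long patterns can be computed from a driftless integrated series without differencing it and without knowing its scale. A non-zero drift can hide a flow or create one.

The results concern the exact probabilities of long patterns. When the increments are jointly ergodic, these probabilities are the limits of pattern frequencies along a single path. We have not studied how many observations are needed to estimate them, and the theorems do not assert equality at the short fixed lengths used in practice.

Two questions remain open. We do not know whether the logarithmic factors in (\ref{eq5}) can be removed, or whether condition (B) is needed to pass from Ces\`aro convergence to ordinary convergence.

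\end{document}
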